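# Locally Adaptive Nonparametric Online Learning in Bounded Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric online learners store a model that grows with the data. We determine, up to logarithmic factors, the regret achievable on arbitrary data sequences when only $S$ bits may be kept between rounds. Against Lipschitz functions in dimension $d\ge2$ it is $T^{(d-1)/d}+TS^{-1/(d-1)}$, for both the square and the absolute loss. The minimax rate therefore needs only sublinear space. For the square loss we also solve the locally adaptive problem. A single algorithm, with polylogarithmic time per round, attains the optimal tradeoff for every profile of local regularity on a hierarchical partition, without knowing the profile. Its regret is a storage cost, which even a learner that knows the profile must pay, plus a search cost, which is unavoidable when the location of the irregular regions is unknown. For example, the optimal regret is $k\sqrt{T/S}$ against prunings with $k<S$ leaves, and $T^{1/3}+T/S^2$ against functions of bounded variation.

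## 1 Introduction

In each round $t=1,\dots,T$ of online prediction, a learner receives an instance $x_t\in\mathcal X$, predicts $\hat y_t\in[0,1]$, and then sees a label $y_t$. We study the square loss $\ell_t(z)=(z-y_t)^2$ with $y_t\in[0,1]$, and the absolute loss $\ell_t(z)=|z-y_t|$ with $y_t\in\{0,1\}$. The regret against a function $f$ is
$$R_T(f)=\sum_{t=1}^T\big(\ell_t(\hat y_t)-\ell_t(f(x_t))\big).$$

Against Lipschitz functions on $[0,1]^d$, the net-based algorithm of Hazan and Megiddo (2007) has square-loss regret of order $T^{d/(d+1)}$. Kuzborskij and Cesa-Bianchi (2020) made it adapt to local regularities by competing with the prunings of a tree, and raised two questions. The first is whether the minimax rate, $T^{(d-1)/d}$ for $d\ge2$, can also be made locally adaptive. Liautaud et al. (2025a,b) achieved this for local smoothness, with models of size about $T$. The second is whether locally adaptive learning is possible in bounded space. We answer the second question, with matching upper and lower bounds.

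**Global smoothness.** The natural way to use $S$ counters is a grid with $S$ cells, which loses $TS^{-1/d}$ to approximation. This turns out to be suboptimal. For $d\ge2$ and both losses, the minimax regret against 1-Lipschitz functions with $S$ bits is
$$\widetilde\Theta\Big(T^{\frac{d-1}d}+T\,S^{-\frac1{d-1}}\Big).\tag{1}$$
So $\widetilde\Theta(T^{(d-1)/d})$ bits are necessary and sufficient for the minimax rate. For the square loss we find the tradeoff for Hölder classes of every order.

**Local regularity.** On a hierarchical partition of $\mathcal X$, write $f=\sum_u\theta_u\mathbf 1_u$, where $u$ ranges over the cells. Let $a_u$ bound $|\theta_u|$, and let $n_u$ count the instances in $u$. The amplitudes $a_u$ record local smoothness, and the counts record local dimension and density. Our main algorithm knows neither. With $\widetilde O(S)$ bits, its regret is of order
$$\underbrace{\sum_u\min\big\{a_un_u,\ a_u\sqrt{\tau n_u},\ \tau\big\}}_{\text{storage}}\ +\ \underbrace{\sum_u a_u\min\Big\{n_u,\ \Big(\frac{a_un_uT}S\Big)^{1/3},\ \sqrt{\frac TS}\Big\}}_{\text{search}},\tag{2}$$
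where $\tau\ge1$ is the smallest number for which the first sum is at most $\tau S$.

Both terms are necessary, for every choice of amplitudes and counts. The first is the minimax regret of a learner that knows them in advance. The second must be paid by a learner that knows their values but not which cells carry them.

**Prunings.** With unlimited space, competing with every $k$-leaf pruning costs only logarithmically more than knowing the best one. In bounded space this fails for the square loss. A learner that knows the pruning has regret $\widetilde O(k)$, while the optimal regret without this knowledge is $\widetilde\Theta(k\sqrt{T/S})$. For the absolute loss, $\widetilde O(k)$ bits suffice for the minimax regret $\widetilde O(\sqrt{kT})$.

**Intuition about the proofs.** Many small coefficients can be replaced by a few large random ones without changing the mean prediction. A learner can therefore store a random subset of the fine cells and act more boldly on them. This gives the exponent in (1).

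Large coefficients must instead be found. We use a cascade of stages, each correcting the predictions of the previous one. A stage hashes cells into buckets, and each bucket tests a logarithmic number of sampled cells at a time. A decomposition of the region around the graph of $f$ shows that each stage removes a polylogarithmic fraction of the remaining regret, until the level (2) is reached.

The storage lower bound replays the same random labels $\tau$ times. The search lower bound hides the irregular cells among cells with pure noise. All proofs are in the appendices.

## 2 Definitions

The horizon $T\ge2$ is known, and $H=\lceil\log_2T\rceil+1$. The data sequence is arbitrary but fixed in advance. Expectations are over the learner's randomization.

**Definition 1 (Space).** A learner uses $b$ bits if all it carries from one round to the next is a state in $\{0,1\}^b$. Its prediction and update rules may depend on $t$.

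Our lower bounds allow unlimited computation and free access to past random bits. Our algorithms store every random bit that they reuse. They round labels to multiples of $2^{-H}$, which changes the regret by $O(1)$.

**Trees and prunings.** Fix a complete binary tree with $D$ levels and at least $T$ leaves. Each node is a nonempty subset of $\mathcal X$. The root is $\mathcal X$, and the children of a node partition it. On $[0,1]^d$, with the sup norm, we halve the coordinates in turn until the sides are at most $T^{-2}$, so that $D=O(d\log T)$. A *pruning with $k$ leaves* is a partition of $\mathcal X$ into $k$ nodes. We write $n_u=|\{t:x_t\in u\}|$, so $\sum_un_u=DT$.

The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide factors polynomial in $D$ and $\log T$. On the cube, constants may depend on the dimension and the order of smoothness.

**Definition 2 (Profiles).** A profile assigns $a_u\in[0,1]$ to each node, with $a_{\rm root}=1$. Its class $\mathcal F_a$ consists of all $f:\mathcal X\to[0,1]$ of the form $\sum_u\theta_u\mathbf 1_u$ with $|\theta_u|\le a_u$.

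Every $f:\mathcal X\to[0,1]$ that is constant on the leaves has such a representation. For instance, pick a point $x_u$ in each node, and set $\theta_{\rm root}=f(x_{\rm root})$ and $\theta_u=f(x_u)-f(x_{\mathrm{parent}(u)})$.

**Definition 3 (Storage and search costs).** Let
$$\phi_\tau(a,n)=\min\{an,\,a\sqrt{\tau n},\,\tau\},\qquad\psi_\lambda(a,n)=a\min\{n,\,(an\lambda^2)^{1/3},\,\lambda\},$$
and $\Phi(\tau)=\sum_u\phi_\tau(a_u,n_u)$. For $1\le S\le T$, put $\lambda=\sqrt{T/S}$ and
$$\tau_S=\min\{\tau\ge1:\Phi(\tau)\le\tau S\},\qquad\Phi_S=\Phi(\tau_S),\qquad\Psi_S=\sum_u\psi_\lambda(a_u,n_u).$$

The ratio $\Phi(\tau)/\tau$ is continuous and nonincreasing, and tends to zero. Hence either $\tau_S=1$ or $\Phi_S=\tau_SS$. The root alone makes $\Phi_S,\Psi_S\ge1$.

## 3 Related work

Rakhlin and Sridharan (2014) found the minimax rates of online nonparametric regression. Gaillard and Gerchinovitz (2015) and Cesa-Bianchi et al. (2017) gave explicit chaining algorithms. Competing with prunings goes back to Helmbold and Schapire (1997). It is the source of local adaptivity in Kuzborskij and Cesa-Bianchi (2020) and Liautaud et al. (2025a,b). The rate $T^{1/3}$ for online isotonic regression is due to Kotłowski et al. (2016). These works impose no space budget. Budget Perceptrons (Cavallanti et al., 2007; Dekel et al., 2008) do, but they give mistake bounds against comparators of small kernel norm.

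For stochastic data with a smooth regression function, storage constraints were studied by Zhu and Lafferty (2018) and Quan and Lin (2024). When the smoothness is at least $d/2$, our exponent agrees with the one from that setting. Below this threshold the adversarial exponent is different. Lyu and Huang (2026) study memory in batched Lipschitz bandits.

For $n$ unstructured experts, the optimal regret with $S\le n$ bits is $\widetilde\Theta(\sqrt{nT/S})$ (Srinivas et al., 2022; Peng and Zhang, 2023; Peng and Rubinstein, 2023). Braverman et al. (2026) consider limited feedback. These bounds are vacuous for exponentially many prunings, and Peng and Rubinstein ask for better tradeoffs under structural assumptions. From this line of work we take the use of a small pool of sampled candidates, analyzed by asking what would have happened had the best candidate been sampled.

Several other ingredients are borrowed:

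- Unbiased sampling of coefficients is Maurey's argument (Pisier, 1981), as used for random features by Rahimi and Recht (2008).
- Isolating items by hashing is standard in streaming (Charikar et al., 2002).
- Our cascade is a form of online boosting (Beygelzimer et al., 2015).
- Securing a fraction of one's peak wealth by mixing stopping levels appears in Dawid et al. (2011).
- The search lower bound adapts the hide-and-seek argument of Shamir (2014).

## 4 Description of the algorithm

The basic component is a *bucket*. In each of its rounds it receives a key, answers yes or no, and then sees a reward in $[-1,1]$, which it earns if it answered yes. It maintains *tickets*, ordered by age. A ticket has a key, a wealth, and a rank $\rho=\lfloor\log_2(\text{largest wealth so far})\rfloor$.

> **Subroutine 1: bucket with parameter $N\le T$.**
>
> In each of its first $N$ rounds, on key $c$:
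> 1. Answer yes with probability $\sum(H-1-\rho)/H^2$, summed over the tickets with key $c$.
> 2. Add the reward to the wealth of these tickets, whatever the answer was, and update their ranks.
> 3. With probability $N^{-1/2}$, open a ticket with key $c$, wealth 1 and rank 0.
> 4. Simultaneously delete every ticket that has wealth at most 0, or for which some younger ticket has at least the same rank.
> 5. Feed $c$ to the majority algorithm of Boyer and Moore (1991).
>
> In later rounds, answer yes with probability $1/(4H^2)$ if the key is the majority candidate, and no otherwise.

The majority algorithm stores one key and one counter, and returns the strict majority key whenever there is one. After step 4 the ranks are distinct elements of $\{0,\dots,H-1\}$, so a bucket holds at most $H$ tickets.

A *stage* turns an input prediction $z$ into a new one. Let $W$ and $S'$ be the least powers of two with $W\ge2D+6$ and $S'\ge72DS$. The *type* of a stage consists of:

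- a level of the tree;
- a length $\varepsilon\in\{1,\frac12,\dots,2^{-H}\}$;
- a rate $p$ from the same set;
- an *edit* $s(z)$, equal to $\pm\delta$ or $\pm\delta(z-z_I)/\varepsilon$, whose *size* $\delta$ is a power of two in $[2^{-H}/(2W),1]$.

Here $I$ is the interval containing $z$ in the dyadic partition of $[0,1]$ with length $\varepsilon$, and $z_I$ is its left endpoint. The *key* of $(x,z)$ is the pair $(u,I)$, where $u$ is the node containing $x$ at the chosen level. Let $Q=\widetilde O(1)$ be the number of types, and let $\gamma=1/(32QW^2H^2)$.

Each bucket has a *gate*. This is the exponentially weighted average of two predictions, the input and a proposal, with learning rate $1/2$ and prior weights $1-1/T$ and $1/T$.

> **Algorithm 1: locally adaptive regression in bounded space.**
>
> Create $m=\lceil\gamma^{-1}\ln T\rceil$ independent stages. Each draws a uniformly random type and a pairwise independent hash function from keys to $\{1,\dots,4S'/p\}$. It keeps a bucket with $N=\lceil2pT/S'\rceil$, and a gate, only for the hash values $1,\dots,4S'$.
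>
> In round $t$, start with $z=1/2$ and pass through the stages in order:
> 1. Hash the key of $(x_t,z)$. If the hash value has no bucket, go to the next stage.
> 2. If the bucket answers yes, propose $z+s(z)$ clipped to $[0,1]$. Otherwise propose $z$.
> 3. Replace $z$ by the output of the gate, rounded to a multiple of $2^{-H}$.
>
> Predict the final $z$. After seeing $y_t$, update the gates that were used. Give each bucket that was used the reward $\big(\ell_t(z)-\ell_t(\mathrm{clip}(z+s(z)))\big)/(2\delta)$, where $z$ was the input of its stage.

Rewards lie in $[-1,1]$ because the loss is 2-Lipschitz. A gate stores only a difference of cumulative losses. All stored numbers are dyadic rationals with $O(D+H)$ bits. The algorithm thus uses $\widetilde O(S)$ bits and $\widetilde O(1)$ operations per round, given the path of $x_t$ in the tree.

## 5 Applications

We use the square loss in all statements except Theorem 5, and we assume $1\le S\le T$.

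**Arbitrary profiles.**

**Theorem 1.** *On every data sequence, and simultaneously for all profiles $a$, Algorithm 1 satisfies*
$$\mathbb E R_T(f)=\widetilde O(\Phi_S+\Psi_S)\qquad\forall f\in\mathcal F_a.$$

The first term is the value of the game in which there is nothing to adapt to.

**Theorem 2.** *Fix a profile $a$ and a multiset of $T$ instances, and reveal both to the learner.*

*(a) Some learner with $\widetilde O(S)$ bits has $\mathbb ER_T(f)=\widetilde O(\Phi_S)$ for every ordering of the instances, all labels, and all $f\in\mathcal F_a$.*

*(b) For every learner with at most $S/(16D)$ bits, some ordering, labels and $f\in\mathcal F_a$ give $\mathbb ER_T(f)\ge\Phi_S/(32D)$.*

The second term is the price of not knowing where the profile is located. A *relocation* of $(a_u,n_u)_u$ assigns distinct leaves $\iota(u)$ to some of the nodes $u$. It consists of a data sequence that visits each $\iota(u)$ at most $n_u$ times, and a $[0,1]$-valued comparator $f=\frac12+\sum_u\theta_u\mathbf 1_{\iota(u)}$ with $|\theta_u|\le a_u$.

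**Theorem 3.** *Fix a profile and the counts of any instance sequence. Every learner with at most $S/12$ bits has $\mathbb ER_T(f)=\widetilde\Omega(\Psi_S)$ on some relocation.*

Since $\phi$ and $\psi$ are monotone, relocating at most doubles $\Phi(\tau)$ and $\Psi_S$, the extra term being that of the root. So Algorithm 1, with twice the budget, has regret $\widetilde O(\Phi_S+\Psi_S)$ on all relocations as well.

Call a rate *optimal at space $S$* if it is attained with $\widetilde O(S)$ bits and cannot be improved with $S/(16D)$ bits, up to the hidden factors. Theorems 1–3 show that, for every profile, $\Phi_S+\Psi_S$ is optimal at space $S$ in the worst case over reorderings and relocations.

**Local Lipschitzness and local dimension.**

**Corollary 1.** *Split $[0,1]^d$ into $O(1)$ dyadic cubes. Suppose that $f:[0,1]^d\to[0,1]$ is $L_i$-Lipschitz on cube $i$, with $L_i\le T$. Suppose that for every $\varepsilon$, the $T_i\ge1$ instances in that cube meet $O(\varepsilon^{-d_i})$ dyadic cubes of side $\varepsilon$, where $d_i\ge2$. Then the bound of Theorem 1 holds for $f$ with*
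$$\Phi(\tau)=\widetilde O\Big(\min\{\tau,T\}+\sum_iL_iT_i\Big(\frac\tau{T_i}\Big)^{\frac1{d_i}}\Big),\qquad\Psi_S=\widetilde O\Big(\sqrt{\frac TS}+\sum_iL_iT_i\Big(\frac{L_iT}{ST_i^2}\Big)^{\frac1{2d_i-1}}\Big).$$
*In particular, for $d\ge2$, Algorithm 1 attains (1) against 1-Lipschitz functions.*

**Prunings and bounded variation.**

**Corollary 2.** *Algorithm 1 attains the following rates, and both are optimal at space $S$.*

*(a) $k\sqrt{T/S}$ against functions that are constant on the leaves of some $k$-leaf pruning, for $D\le k<S$.*

*(b) $T^{1/3}+T/S^2$ against functions with total variation at most 1 along the leaves of the tree, ordered from left to right.*

**Higher smoothness.** For $\alpha>0$, let $r=\lceil\alpha\rceil-1$. The class $\mathcal H^\alpha$ consists of all $f:[0,1]^d\to[0,1]$ whose partial derivatives up to order $r$ are bounded by 1, and whose derivatives of order $r$ are $(\alpha-r)$-Hölder with constant 1.

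**Theorem 4.** *The minimax expected regret against $\mathcal H^\alpha$ with $S$ bits is*
$$\widetilde\Theta\big(T^{\frac1{1+\kappa}}+TS^{-\kappa}\big),\qquad\kappa=\begin{cases}2\alpha/d&\text{if }d\le2\alpha,\\ \alpha/(d-\alpha)&\text{if }d\ge2\alpha.\end{cases}$$

**Classification.**

**Theorem 5.** *Consider the absolute loss with binary labels.*

*(a) For $d\ge2$, the minimax expected regret against $\mathcal H^1$ with $S$ bits is given by (1).*

*(b) For each $k\le T$, some learner with $\widetilde O(k)$ bits has expected regret $\widetilde O(\sqrt{kT})$ against all functions that are constant on the leaves of a $k$-leaf pruning. Regret $\Omega(\sqrt{kT})$ is unavoidable with any amount of space, and regret $\Omega(T)$ is unavoidable with $k/8$ bits.*

## 6 Future work

The logarithmic factors in Theorem 1 are large, and we have not tried to reduce them. Our upper bounds hold in expectation and rely on the data being fixed in advance, so adaptive adversaries remain to be studied. We also assume a fixed tree, whereas Kuzborskij and Cesa-Bianchi (2020) build theirs from the data. Other open problems are adaptation to small local losses, and a profile-by-profile characterization for the absolute loss.

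## Appendix A. Omitted algorithms

The following simpler algorithm gives the upper bounds in Theorems 2, 4 and 5(a). It works on any tree of nested partitions.

> **Algorithm 2: random partition with rates $p_u$, where $p_{\rm root}=1$.**
> 1. Put each node $u$ in a set $A$ independently with probability $p_u$. If $|A|>6\sum_up_u+H$, keep only the root.
> 2. Start a local learner at each node of $A$.
> 3. In each round, use and update the learner at the deepest node of $A$ containing $x_t$.

By the Chernoff bound, the overflow in step 1 has probability at most $2^{-H}\le1/T$. We use three standard local learners, each of which stores $O(1)$ sums.

- For the square loss, the running mean has regret $O(\log T)$ against every constant (Cesa-Bianchi and Lugosi, 2006, Section 3.2).
- For the absolute loss, exponential weights over the predictions 0 and 1, with a decreasing learning rate, has regret $O(\sqrt n)$ after $n$ rounds (ibid., Theorem 2.3).
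- For the square loss and features in $[0,1]^q$, the forecaster of Vovk (2001) with regularization $\eta$ has regret at most $\eta\|w\|^2+q\ln(1+T/\eta)$ against every linear predictor $w$. We use monomial features and clip the output. Taking $\eta=T^{-O(1)}$ gives regret $O(\log T)$ against polynomials of bounded degree with coefficients of size $T^{O(1)}$.

## Appendix B. Learning with hashed experts

**Lemma 1.** *Fix the keys and rewards of a bucket in advance. Suppose that keys other than $c$ occur fewer than $N/2$ times in total. Let $G$ be the total reward of the rounds with key $c$. Then the bucket earns at least $G/(4H^2)-3\sqrt N$ in expectation.*

*Proof.* If there are more than $N$ rounds, then $c$ is the majority candidate. The later rounds then earn, in expectation, exactly a fraction $1/(4H^2)$ of the reward of $c$. So assume there are at most $N$ rounds, and put $q=N^{-1/2}$.

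A *promotion to rank $\rho$* occurs when a ticket reaches that rank. Opening a ticket counts as a promotion to rank 0. Ranks cannot be skipped. Let $P$ be the sum of $2^\rho$ over all promotions.

*Step 1: the earnings are at least about $P/H^2$.* Fix a ticket and $j\in\{0,\dots,H-1\}$. Add up the rewards that the ticket receives in rounds which it starts with rank below $j$. This sum is at least $2^j-1$ if the ticket reaches rank $j$. Otherwise it is at least $-2$, since wealth starts at 1 and stays above $-1$.

Summing over $j$ counts a reward received at rank $\rho$ exactly $H-1-\rho$ times. At most $qN$ tickets are opened in expectation. By step 1 of the subroutine, the expected earnings are therefore at least
$$(\mathbb EP-2HqN)/H^2.\tag{3}$$

*Step 2: $\mathbb EP\ge G/4-1/q$.* We may assume $G\ge2$. Let $Z_t$ be the total reward of $c$ up to round $t$. For each integer $1\le h\le G/2$, let $t_h$ be the last round with $Z_{t_h-1}<h$. Then round $t_h$ has key $c$, and
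$$Z_{t_h}\in[h,h+1),\qquad Z_t\ge h\quad\text{for all }t\ge t_h.$$
In particular $t_1<t_2<\cdots$. A ticket opened in round $t_h$ would have wealth $1+Z_t-Z_{t_h}>Z_t-h\ge0$ in each later round $t$. So it could be deleted only because of a younger ticket. Call $h$ *safe* if this hypothetical ticket would never be deleted.

Older tickets never affect younger ones. Hence whether $h$ is safe depends only on the opening coins of the rounds after $t_h$.

Suppose $h$ is unsafe, and let $t$ be the round of deletion. After the previous round, all younger tickets had smaller rank than the hypothetical one. So one of them is promoted in round $t$, to a rank $\rho$ at least that of the hypothetical ticket. This promotion also occurs in the actual run, and it implies $0\le Z_t-h<2^{\rho+1}$. A given promotion satisfies this for at most $2^{\rho+1}$ integers $h$. Thus at most $2P$ indices are unsafe.

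Now reveal the opening coins backwards in time. Let $X$ count the safe indices met, up to and including the first one at which a ticket is actually opened. Each safe index succeeds with conditional probability $q$, so $\mathbb EX\le1/q$.

If one succeeds, its ticket ends with wealth above $G/2$, and so $P\ge G/4$. If none does, then $\lfloor G/2\rfloor\le2P+X$. In both cases $G\le4P+2X+2$. Taking expectations proves Step 2, and (3) completes the proof. ∎

The *gain* of a stage is the total loss of its inputs $z_t$ minus that of its outputs. For a key $c$ of the stage, define
$$G_c=\sum_{t:\ \text{key }c}\big(2(y_t-z_t)s(z_t)-s(z_t)^2\big).\tag{4}$$
This is the gain from applying the edit in every round with key $c$, without clipping. Clipping can only increase it.

**Lemma 2.** *Fix the inputs and the type of a stage. For every set $\mathcal C$ of keys with $p|\mathcal C|\le S'$, the expected gain is at least*
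$$\sum_{c\in\mathcal C}p\Big(\frac{(G_c)_+}{8H^2}-3\delta\sqrt N-H\Big)-5.$$

*Proof.* The square loss is $\frac12$-exp-concave on $[0,1]$. So a gate loses at most $2\ln(1/w)$ more than a prediction with prior weight $w$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Its gain is therefore at least $-4/T$, and also at least the gain of its proposals minus $2H$.

We may discard the keys whose summand is negative. Call a remaining key $c$ *good* if all of the following hold:

- its hash value has a bucket;
- no other key of $\mathcal C$ has the same hash value;
- the other keys with that hash value occur fewer than $N/2$ times in total.

The first event has probability $p$. Condition on the hash value of $c$. By pairwise independence, the second event fails with probability at most $p|\mathcal C|/(4S')\le1/4$. The count in the third event has mean at most $pT/(4S')\le N/8$, so that event fails with probability at most $1/4$. Hence $c$ is good with probability at least $p/2$.

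Given the hash function, Lemma 1 applies to the bucket of each good key. Its gate gains at least $G_c/(4H^2)-6\delta\sqrt N-2H\ge0$ in expectation. Different good keys have different buckets. At most $T$ other gates are used, and together they lose at most 4. Rounding loses at most 1. ∎

## Appendix C. Proofs for nonparametric prediction

The next lemma expresses a move from $z$ towards a sparse function as a combination of edits. It is a Whitney-type decomposition of the complement of the function's graph.

**Lemma 3.** *Let $g=\sum_{u\in U}\theta_u\mathbf 1_u$, where $|\theta_u|\le a_u$ and each $a_u$ is a power of two in $[2^{-H},1]$. Suppose that $V=\sum_{u\in U}a_u\ge1$. There is a list of distinct key–edit pairs, indexed by $c$, with edits $s_c$ and weights $w_c\in[0,W]$, that has the following properties.*

*(i) For each interval length, there are at most $36D|U|$ pairs, and their sizes sum to at most $36DV$.*

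*(ii) For all $x\in\mathcal X$ and $y,z\in[0,1]$,*
$$2(y-z)(g(x)-z)-\tfrac12(g(x)-z)^2\le2W\sum_cw_c\big(2(y-z)s_c(z)-s_c(z)^2\big)+\frac3T,$$
*where the sum is over the pairs whose key $(u,I)$ has $x\in u$ and $z\in I$.*

*Proof.* For $\varepsilon\in\{1,\frac12,\dots,2^{-H}\}$, let $E_\varepsilon$ be the pruning formed by the maximal nodes on which $\max g-\min g\le\varepsilon$. Any node with larger oscillation has strict descendants in $U$ whose amplitudes sum to more than $\varepsilon$. Each level thus has at most $\min\{|U|,V/\varepsilon\}$ such nodes, and
$$|E_\varepsilon|\le D\min\{|U|,V/\varepsilon\}.\tag{5}$$

A *box of scale $\varepsilon$* is a set $v\times I$ with $v\in E_\varepsilon$ and $I$ dyadic of length $\varepsilon$. The boxes of successive scales form nested partitions of $\mathcal X\times[0,1]$. Call a box *far* if $|g(x)-z|\ge\varepsilon$ throughout it. Select the far boxes that have no far ancestor. They are disjoint.

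If a point lies in no selected box, then its box of scale $2^{-H}$ is not far. So $|g(x)-z|\le3\cdot2^{-H}$, and (ii) holds with an empty sum.

The parent of a selected box of scale $\varepsilon<1$ is not far. Hence $|g(x)-z|<6\varepsilon$ on the box. It follows that each $v\in E_\varepsilon$ occurs in at most 12 selected boxes of scale $\varepsilon$.

Fix a selected box $v\times I$ of scale $\varepsilon$. For a node $u\subseteq v$, let $g_u$ be the sum of the coefficients on the path from the root to $u$, clipped to $[\min_vg,\max_vg]$. On the box,
$$g(x)-z=(g_v-z_I)-(z-z_I)+\sum_{u\in U,\ u\subsetneq v}(g_u-g_{\mathrm{parent}(u)})\mathbf 1_u(x).$$
Write each term as $w_c\sigma_c(z)$ with $w_c\ge0$, as follows.

- The first has key $(v,I)$, with $\sigma_c=\pm\varepsilon$ and $w_c\le\max\{6,D\}$.
- The second has key $(v,I)$, with $\sigma_c=-(z-z_I)$ and $w_c=1$.
- The term of $u$ has key $(u,I)$, with $\sigma_c=\pm\min\{a_u,\varepsilon\}$ and $w_c\le1$.

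Each $s_c=\sigma_c/(2W)$ is an edit. At every point of the box we have $\sum w_c\le2D+6\le W$ and $|\sigma_c|\le\varepsilon\le|g-z|$. Therefore
$$2W\sum w_c\big(2(y-z)s_c-s_c^2\big)=2(y-z)(g-z)-\frac{\sum w_c\sigma_c^2}{2W}\ge2(y-z)(g-z)-\frac{(g-z)^2}2.$$
This proves (ii).

At scale $\varepsilon$ there are at most $12(2|E_\varepsilon|+|U|)$ pairs, of total size at most $12(2\varepsilon|E_\varepsilon|+V)$. Together with (5), this proves (i). ∎

### C.1 Proof of Theorem 1

Fix the data, a profile, and $f=\sum_u\theta_u\mathbf 1_u\in\mathcal F_a$. Let $\tau=\tau_S$ and $B=\Phi_S+\Psi_S$. If $\tau>T$, the root contributes $T$ to $\Phi_S$ and there is nothing to prove. So assume $\tau\le T$.

Round the positive amplitudes up to powers of two. Write $\phi_u=\phi_\tau(a_u,n_u)$ and $\psi_u=\psi_\lambda(a_u,n_u)$ for the rounded amplitudes. Then $\sum_u\phi_u\le2\tau S$ and $\sum_u(\phi_u+\psi_u)\le4B$.

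**Classifying the nodes.** Put
$$\pi_u=\min\{a_u\sqrt{n_u/\tau},\ (a_un_u/\lambda)^{2/3}\}.$$

Call $u$ *large* if $\pi_u\ge1$. The root is large. For a large node,
$$\phi_u=\tau,\qquad\psi_u=a_u\lambda,\qquad a_u\ge T^{-1/2}.\tag{6}$$

Call $u$ *medium* if $1/T\le a_u<\pi_u<1$. Then $n_u>\tau$ and $n_u^2>a_u\lambda^2$. So $\phi_u=\tau\min\{1,a_u\sqrt{n_u/\tau}\}$ and $\psi_u=a_u\lambda\min\{1,(a_un_u/\lambda)^{1/3}\}$. Depending on which term defines $\pi_u$, the quantity $a_u^2n_u/\pi_u$ equals $\phi_u$ or $\psi_u$. Hence
$$\pi_u\le\phi_u/\tau,\qquad a_u\lambda\sqrt{\pi_u}\le a_u^2n_u/\pi_u\le\phi_u+\psi_u.\tag{7}$$
Let $p_u$ be $\pi_u$ rounded up to a power of two.

Call the other nodes *small*. Those with $a_u<1/T$ satisfy $\sum a_un_u\le D$. The rest have $\pi_u\le a_u$, so $n_u\le\tau$ or $n_u^2\le a_u\lambda^2$. Accordingly, $a_un_u$ equals $\phi_u$ or $\psi_u$. Thus
$$\sum_{u\text{ small}}a_un_u\le D+4B.\tag{8}$$

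**Large regret implies useful edits.** Fix any inputs $z_t$, and let $R$ be their regret against $f$. Let $U$ be the set of large nodes and $g=\sum_{u\in U}\theta_u\mathbf 1_u$. Since $(f-z)^2\ge\frac12(g-z)^2-(f-g)^2$, in each round
$$\ell_t(z)-\ell_t(f)\le\Big[2(y-z)(g-z)-\tfrac12(g-z)^2\Big]+2(y-z)(f-g)+(f-g)^2.\tag{9}$$
We bound the three terms in turn, and collect a list of keys with their edits and rates.

For the first term, apply Lemma 3 and give all its pairs rate 1.

For the second term, give each medium node $u$ the key $(u,[0,1])$, the rate $p_u$, and the constant edit $s_u=\pm a_u/p_u$ with the sign of $\theta_u$. Then
$$2(y-z)\theta_u\le p_u\frac{|\theta_u|}{a_u}\big(2(y-z)s_u-s_u^2\big)+\frac{a_u^2}{p_u}.$$
A small node contributes at most $2a_u$ in each round that visits it.

The third term is at most $D\sum a_u^2$, summed over the medium and small nodes containing $x_t$.

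A combination of key, edit and rate appears at most twice in the list. Let $c$ range over the distinct combinations, and define $G_c$ by (4). Summing (9) over the rounds and using (7) and (8) gives
$$R\le4W^2\sum_cp_c(G_c)_++\widetilde O(B).\tag{10}$$

**One stage contracts the regret.** Each combination belongs to a type. By (6) and (7),
$$|U|+\sum_{u\text{ medium}}\pi_u\le\sum_u\phi_u/\tau\le\min\{2S,4B\}.$$
Within one type, Lemma 3(i) therefore gives $\sum_cp_c\le72DS\le S'$, so Lemma 2 applies. Over all types, $\sum_cp_c=\widetilde O(B)$.

A type with rate $p$ has $\sqrt N\le1+\lambda\sqrt p$. So the error terms of Lemma 2, summed over all types, are at most $\widetilde O(B)+3\lambda\sum_cp_c^{3/2}\delta_c$. Moreover,
$$\lambda\sum_cp_c^{3/2}\delta_c\le36D(H+1)\sum_{u\in U}a_u\lambda+\sum_{u\text{ medium}}a_u\lambda\sqrt{p_u}=\widetilde O(B),$$
again by (6) and (7). Averaging over the $Q$ types and using (10), the expected gain of the stage is at least
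$$\frac1{8QH^2}\sum_cp_c(G_c)_+-\widetilde O(B)\ \ge\ \gamma R-\widetilde O(B).$$

**The cascade.** The inputs of stage $i$ depend only on the data and on the randomness of earlier stages. We may therefore condition on the whole input sequence. If $R_i$ is the regret of the outputs of stage $i$, then
$$\mathbb ER_i\le(1-\gamma)\,\mathbb ER_{i-1}+\widetilde O(B).$$
Since $R_0\le T$, $(1-\gamma)^m\le1/T$ and $1/\gamma=\widetilde O(1)$, we get $\mathbb ER_m=\widetilde O(B)$. ∎

### C.2 Proof of Theorem 2

**Lemma 4.** *Let the $\theta_u$ be constants, or polynomials of bounded degree such that $\theta_u/p_u$ has coefficients of size $T^{O(1)}$ whenever $p_u>0$. Suppose $|\theta_u|\le a_u$ on $u$, and let $\bar f=\sum_{p_u>0}\theta_u\mathbf 1_u$. With the corresponding local learner, Algorithm 2 uses $\widetilde O(\sum_up_u)$ bits, and its square-loss regret satisfies*
$$\mathbb ER_T(\bar f)\le\sum_{0<p_u<1}\frac{a_u^2n_u}{p_u}+\widetilde O\Big(\sum_up_u\Big).$$

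*Proof.* Let $g=\sum_{u\in A}\theta_u\mathbf 1_u/p_u$, with $A$ as first drawn. On the instances served by one local learner, $g$ is a single constant or polynomial. Unless there is an overflow, the regret against $g$ is therefore $\widetilde O(\sum_up_u)$. Overflows add at most 1 in expectation.

Finally, $\mathbb Eg=\bar f$, so $\mathbb E\ell_t(g(x_t))=\ell_t(\bar f(x_t))+\operatorname{Var}g(x_t)$. By independence, the variances add up to at most the first sum in the statement. ∎

For part (a), let $\tau=\tau_S$. For nodes other than the root, take $p_u=\phi_\tau(a_u,n_u)/\tau$ if $n_u>\tau$, and $p_u=0$ otherwise. Then $\sum_up_u\le1+\Phi_S/\tau\le1+S$.

If $0<p_u<1$, then $a_u^2n_u/p_u=\phi_\tau(a_u,n_u)$. If $p_u=0$, then $a_un_u=\phi_\tau(a_u,n_u)$. Since $|f-\bar f|\le D$, the total loss of $\bar f$ exceeds that of $f$ by at most $(2+D)\sum_{p_u=0}a_un_u$. Lemma 4 now proves (a).

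**Lemma 5.** *Split $T$ instances into groups of sizes $n_1,\dots,n_M\ge1$, and let $a_i\in[0,1]$. Suppose that, whenever $|\theta_i|\le a_i/2$ for all $i$, a class contains a function equal to $\frac12+\theta_i$ on each group $i$. Then for every $\tau\ge1$ and every learner with $b$ bits, some ordering and labels force an expected square-loss regret against the class of at least*
$$\frac1{16}\sum_i\phi_\tau(a_i,n_i)-\frac{(\lceil\tau\rceil-1)\,b}2.$$

*Proof.* Write labels as $y=(1+\sigma)/2$ with $\sigma=\pm1$. Relative to predicting $\frac12$, predicting $\frac12+\theta$ gains $\theta\sigma-\theta^2$.

Split a group of size $n$ into $J=\lceil n/\tau\rceil$ batches of size at most $\lceil\tau\rceil$. Give each batch one independent uniform sign, shared by all its rounds. Present the data in $\lceil\tau\rceil$ passes, each containing at most one round from each batch.

*The comparator.* Let $Z$ be the sum of the signs over the rounds of a group. Khintchine's inequality and Cauchy–Schwarz give $\mathbb E|Z|\ge n/\sqrt{2J}$. Choose $\theta$ with the sign of $Z$ and magnitude $\frac12\min\{a,(2J)^{-1/2}\}$. Its expected gain is at least
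$$\min\Big\{\frac{an}{4\sqrt{2J}},\frac n{8J}\Big\}\ge\frac{\phi_\tau(a,n)}{16},$$
because $J=1$ if $n\le\tau$, and $J\le2n/\tau$ otherwise.

*The learner.* Fix its random bits and a pass. Let $\Gamma_w$ be its gain in this pass when started from the fixed state $w$. Signs within a pass are independent, and $\mathbb Ee^{2\theta\sigma}\le e^{2\theta^2}$. Hence $\mathbb Ee^{2\Gamma_w}\le1$, and
$$\mathbb E\max_w\Gamma_w\le\tfrac12\ln\sum_w\mathbb Ee^{2\Gamma_w}\le b/2.$$
In the first pass the starting state is fixed, so the expected gain is at most 0.

The claimed bound thus holds on average over the labels, and hence for some fixed labels. ∎

For part (b), let $\tau=\tau_S$. Some level of the tree contributes at least $\Phi_S/D$ to $\Phi(\tau)$. Apply Lemma 5 with the visited nodes of that level as groups. The first term is at least $\Phi_S/(16D)$. The second is zero if $\tau=1$. Otherwise it is at most $\tau S/(32D)=\Phi_S/(32D)$. ∎

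### C.3 Proof of Theorem 3

**Lemma 6.** *Let $a\in(0,1]$, and let $k,n\ge1$ be integers with $2kn\le T$. For every learner with $b\le S/12$ bits, there are a data sequence and a function $f$ such that*
$$\mathbb ER_T(f)\ge k\,\psi_\lambda(a,n)/64.$$
*The function equals $\frac12\pm\frac a4$ on $k$ leaves, each visited at most $n$ times, and $\frac12$ elsewhere.*

*Proof.* Put
$$n'=\min\{n,\lfloor\lambda/a\rfloor\},\qquad M=\lfloor T/n'\rfloor\ge2k,\qquad\beta=\tfrac12\min\{1,(a\lambda^2/n'^2)^{1/3}\}.$$
Then $a/2\le\beta\le1/2$. Draw $v\in\{0,\pm1\}^M$ uniformly among the vectors with $k$ nonzero entries. Make $n'$ passes over $M$ leaves in a fixed order. Each visit to leaf $c$ has a fresh label $(1+\sigma)/2$, with $\sigma=\pm1$ and $\mathbb E\sigma=\beta v_c$. Any remaining rounds use one further leaf, with label $\frac12$. Let $f=\frac12+av_c/4$ on leaf $c$, and $\frac12$ elsewhere.

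Measure gains relative to predicting $\frac12$. On each of the $kn'$ visits with $v_c\ne0$, the comparator gains $a\beta/4-a^2/16\ge a\beta/8$ in expectation. In all other rounds it gains 0, and the learner's expected gain is at most 0. We show that the learner gains at most $a\beta/16$ per visit with $v_c\ne0$, on average.

Fix the learner's random bits. We can generate $v$, together with a uniformly chosen nonzero coordinate $c$, in three steps. Draw $v^0$ uniformly with $k-1$ nonzero entries, choose $c$ uniformly among its zeros, and give $c$ a uniform sign.

Let $\Pi_j$ be the state after pass $j$. Given $v^0$ and $c$, let $P_0,P_+,P_-$ be the laws of $(\Pi_j)_j$ when coordinate $c$ is $0,+1,-1$. Let $\sigma_{j,c}$ be the sign at leaf $c$ in pass $j$, and define, under $v^0$,
$$J_c=\sum_{j=1}^{n'}I(\sigma_{j,c};\Pi_j\mid\Pi_{j-1}).$$
The signs of a pass are mutually independent and independent of $\Pi_{j-1}$. Since $\Pi_j$ has $b$ bits, $\sum_cJ_c\le n'b\ln2$. There are at least $M/2\ge T/(4n')$ zeros in $v^0$, so
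$$\mathbb E_cJ_c\le\frac{3n'^2b}T\le\frac{n'^2}{4\lambda^2}.\tag{11}$$

Let $\mu_j=\mathbb E_0[\sigma_{j,c}\mid\Pi_{j-1},\Pi_j]$. The likelihood ratio of the $j$-th transition under $P_\pm$ and $P_0$ is $1\pm\beta\mu_j$. We have $\mathbb E_0\mu_j=0$, and $-\ln(1+x)\le-x+x^2$ for $|x|\le\frac12$. Therefore
$$\mathrm{KL}(P_0\|P_\pm)\le\beta^2\sum_j\mathbb E_0\mu_j^2\le2\beta^2J_c,$$
where the last step is Pinsker's inequality. Write $h^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. Since $h$ is a metric and $h^2\le\mathrm{KL}$, we get $h^2(P_+,P_-)\le8\beta^2J_c$.

The prediction $\frac12+\theta$ at leaf $c$ in pass $j$ depends on $\Pi_{j-1}$ and on the earlier labels of that pass. Those labels are independent of $\Pi_{j-1}$ and have the same law for both signs of $v_c$, so we may condition on them. A value of $\Pi_{j-1}$ with probabilities $q_+$ and $q_-$ contributes to the expected gain
$$\frac{\beta\theta(q_+-q_-)-\theta^2(q_++q_-)}2\le\frac{\beta^2(q_+-q_-)^2}{8(q_++q_-)}\le\frac{\beta^2}4(\sqrt{q_+}-\sqrt{q_-})^2.$$
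The expected gain of the visit is thus at most $\beta^2h^2(P_+,P_-)/4\le2\beta^4J_c$. By (11) and the choice of $\beta$, its average is at most $\beta^4n'^2/(2\lambda^2)\le a\beta/16$.

The expected regret is therefore at least
$$\frac{kn'a\beta}{16}=\frac{ka}{32}\min\{n',(an'\lambda^2)^{1/3}\}\ge\frac k{64}\psi_\lambda(a,n),$$
where we used $n'\ge\lambda/(2a)$ in the case $n'<n$. Some fixed choice of $v$ and of the labels achieves this. ∎

To prove the theorem, note that nodes with $a_u<1/(2DT)$ contribute at most $\frac12\le\Psi_S/2$ to $\Psi_S$. Group the other visited nodes by rounding $a_u$ and $n_u$ down to powers of two. There are $\widetilde O(1)$ groups. So some group, with $k_0$ nodes and rounded values $(a,n_0)$, has $k_0\psi_\lambda(a,n_0)=\widetilde\Omega(\Psi_S)$.

Take $n=\min\{n_0,\lfloor T/2\rfloor\}\ge n_0/3$ and $k=\min\{k_0,\lfloor T/(2n)\rfloor\}$. Since $k_0n\le DT$, we have $k\ge k_0/(4D)$. The instance given by Lemma 6 is a relocation with regret $\widetilde\Omega(\Psi_S)$. ∎

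## Appendix D. Additional proofs

**Proof of Corollary 1.** Replace $f$ by a function that is constant on the leaves, at a cost of $O(1)$. Within each cube, use the representation given after Definition 2. The root and the cubes themselves contribute $O(\min\{\tau,T\})$ to $\Phi(\tau)$ and $O(\lambda)$ to $\Psi_S$.

In cube $i$, a level whose nodes have diameter $\varepsilon$ has $O(\varepsilon^{-d_i})$ visited nodes, with amplitudes $O(L_i\varepsilon)$. By concavity, its contributions to $\Phi(\tau)$ and $\Psi_S$ are at most of order
$$\min\{L_i\varepsilon T_i,\ L_i\varepsilon^{1-d_i/2}\sqrt{\tau T_i}\}\quad\text{and}\quad\min\{L_i\varepsilon T_i,\ (L_i^4\varepsilon^{4-2d_i}T_i\lambda^2)^{1/3}\}.$$
In each minimum the first entry increases with $\varepsilon$ and the second does not. The entries are equal when $\varepsilon^{d_i}=\tau/T_i$ and $\varepsilon^{2d_i-1}=L_i\lambda^2/T_i^2$, respectively. This gives both bounds.

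For a 1-Lipschitz function we obtain $\Phi(\tau)=\widetilde O(T^{1-1/d}\tau^{1/d})$. The cases $\tau_S=1$ and $\Phi_S=\tau_SS$ give the two terms of (1). The search cost is $\widetilde O(\sqrt T+T(ST)^{-1/(2d-1)})$, and its last term is a weighted geometric mean of those two terms. ∎

**Proof of Corollary 2.** (a) Put amplitude 1 on the root and on the leaves of the pruning. Then $\Phi(1)\le k+1\le S$ and $\Psi_S\le(k+1)\lambda$. For the lower bound, apply Lemma 6 with $a=1$, $n=\lfloor\lambda\rfloor$ and $\lfloor k/D\rfloor$ leaves. The resulting function is constant on a pruning with at most $k$ leaves.

(b) Let $x_u$ lie in the leftmost leaf of $u$. The amplitudes on each level sum to at most 1, so $\sum_ua_u\le D$. Since $\phi_\tau(a,n)\le a^{2/3}n^{1/3}\tau^{2/3}$, Hölder's inequality gives $\Phi(\tau)\le D\tau^{2/3}T^{1/3}$. Hence $\Phi_S\le DT^{1/3}+D^3T/S^2$. Also,
$$\Psi_S\le D\sqrt{T/S}=D\,(T^{1/3})^{3/4}(T/S^2)^{1/4}.$$
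For the lower bound, Lemma 5 applies to any $M\le T$ leaves with $a_i=1/M$. The calculation is then the case $d=\alpha=1$ of the next proof. ∎

**Proof of Theorem 4.** *Upper bound.* Round the instances to $O(\log T)$ bits, which changes the regret by $O(1)$. Let $s=\min\{S,T^{1/(1+\kappa)}\}$, and let $J$ be the least integer with $2^{-J\alpha}\le s^{-\kappa}$. Run Algorithm 2 on the dyadic cubes of side $2^{-j}$, for $0\le j\le J$, with rates $\min\{1,s2^{-jd}\}$ and polynomial local learners of degree $r$.

Let $P_u$ be the Taylor polynomial of $f$ of degree $r$ at the center of $u$. Put $\theta_{\rm root}=P_{\rm root}$ and $\theta_u=P_u-P_{\mathrm{parent}(u)}$. On a cube of side $2^{-j}$, both $|f-P_u|$ and $|\theta_u|$ are $O(2^{-j\alpha})$. So the function $\bar f$ of Lemma 4 is within $O(s^{-\kappa})$ of $f$.

Only levels with $2^{jd}>s$ contribute variance, and level $j$ contributes $O(T2^{j(d-2\alpha)}/s)$. This is $O(Ts^{-\kappa})$: use $2^{jd}>s$ if $d\le2\alpha$, and $j\le J$ otherwise. Since $\sum_up_u\le(J+1)s$, the regret is $\widetilde O(s+Ts^{-\kappa})$ with $\widetilde O(S)$ bits. Dividing $S$ by a polylogarithmic factor meets the exact budget. If $S$ is too small for this, the claimed bound is trivial.

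*Lower bound.* Place disjoint smooth bumps at $M=K^d\le T$ grid points, and divide the rounds among these points as evenly as possible. Lemma 5 applies with $a_i=a=c_0K^{-\alpha}$, for a constant $c_0=c_0(d,\alpha)\le1$.

First take $\tau=1$, with $M\asymp T^{d/(d+2\alpha)}$ if $d\le2\alpha$ and $M\asymp T$ otherwise. This gives $\Omega(T^{1/(1+\kappa)})$. It remains to consider $S\le c_1T^{1/(1+\kappa)}$ for a small constant $c_1$. This condition ensures $M\le T$ and $\tau\ge1$ in the two cases below.

- If $d\le2\alpha$, take the least $K$ with $M\ge16S$, and $\tau=a^2\lfloor T/M\rfloor$. The regret is at least $\tau(M/16-S/2)=\Omega(Ta^2)=\Omega(TS^{-\kappa})$.
- If $d\ge2\alpha$, take the least $K$ with $Ma\ge16S$, and $\tau=\lfloor T/M\rfloor$. The regret is at least $\tau(Ma/16-S/2)=\Omega(Ta)=\Omega(TS^{-\kappa})$. ∎

**Proof of Theorem 5.** With binary labels, the absolute loss is an affine function of the prediction.

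*Upper bound in (a).* Let $J$ be the largest integer with $2^{J(d-1)}\le S$ and $2^{Jd}\le T$. The bound is trivial if $J=0$. Otherwise put $w_j=2^{-j}$ for $1\le j<J$, and $w_J=2^{1-J}$. Run Algorithm 2 on the dyadic cubes, giving those of side $2^{-j}$ the rate
$$p_j=\frac{w_j}{w_1+\dots+w_j}\le2^{2-j}.$$
The rates of all cubes sum to $O(S)$. Before the overflow test, the deepest selected cube containing a given point has side $2^{-j}$ with probability $p_j\prod_{i>j}(1-p_i)=w_j$.

Let $F_0=0$. On each cube $u$ of side $2^{-j}$, define $F_j=\min\{\inf_uf,\ F_{j-1}+2^{-j}\}$. By induction, $F_j\le f\le F_j+2^{-j}$ and $h_j:=2^j(F_j-F_{j-1})\in[0,1]$.

Let $g(x)=h_j(x)$, where $2^{-j}$ is the side of the deepest selected cube containing $x$. Then $\mathbb Eg=F_J+2^{-J}h_J$ is within $2^{-J}$ of $f$. Moreover, $g$ is constant on the instances served by each local learner. The expected regret is therefore of order at most
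$$1+T2^{-J}+\sum_{j\le J}p_j\sqrt{2^{jd}T}=O(JT2^{-J}),$$
using $d\ge2$ and $2^{Jd}\le T$. This is (1), and the exact budget is met as before.

*Upper bound in (b).* Modify Algorithm 1 as follows.

- A type consists of a level and a target in $\{0,1\}$, the key is the node alone, and $p=1$.
- The parameter $S'$ is the least power of two with $S'\ge2k$.
- A yes answer proposes the target, and the reward is $\ell_t(z)-\ell_t(\text{target})$.
- Gates use exponential weights with a uniform prior and a decreasing learning rate.

There are $O(k)$ gates in a stage, so their regrets sum to $O(\sqrt{kT})$. Also $k\sqrt N=O(\sqrt{kT})$. For any set of at most $k$ keys, the proof of Lemma 2 now gives an expected gain of at least $\sum_c(G_c)_+/(8H^2)-O(\sqrt{kT})$, where $G_c$ is the total reward of $c$.

On each leaf of the pruning, the regret of the inputs is a convex combination of the total rewards of the two targets. Averaging over the $2D$ types gives
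$$\mathbb ER_i\le\Big(1-\frac1{16DH^2}\Big)\mathbb ER_{i-1}+O(\sqrt{kT}).$$
So $O(DH^3)$ stages suffice.

*Lower bounds.* Suppose that the class realizes every pattern in $\{0,a\}^M$ on $M$ points. Label these points independently, each with label 1 with probability $1/4$. Present the same labeled points in $\tau\le T/M$ passes. Any remaining rounds get fresh uniform labels and contribute zero expected regret.

Relative to predicting 0, a prediction $z$ gains $z\sigma$, where $\sigma=2y-1$. The comparator equal to $a$ exactly on the points labeled 1 gains $\tau Ma/4$ in expectation. We have $\mathbb E\,3^{z\sigma}=1$ at $z=0$ and $z=1$, so $\mathbb E\,3^{z\sigma}\le1$ on $[0,1]$ by convexity. As in Lemma 5, a learner with $b$ bits gains at most 0 in the first pass and at most $b$ in each later one, in expectation. The regret is thus at least
$$\tau Ma/4-(\tau-1)b.$$

For (a), use a grid with $M=K^d$ points and $a=1/K$. Taking $\tau=1$ and $M\asymp T$ gives $\Omega(T^{(d-1)/d})$. If $S\le c_1T^{(d-1)/d}$ for a small constant $c_1$, take the least $K$ with $K^{d-1}\ge8S$, and $\tau=\lfloor T/M\rfloor$. This gives $\Omega(TS^{-1/(d-1)})$.

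For (b), take $M=k$, $a=1$ and $\tau=\lfloor T/k\rfloor$. This gives $\Omega(T)$ when $b\le k/8$. Finally, independent uniform labels spread evenly over the $k$ leaves force regret $\Omega(\sqrt{kT})$ on every learner, by Khintchine's inequality. ∎
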